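\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uc}{\underline{c}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NOM}{\mathrm{NOM}}
\newcommand{\ROOT}{\mathrm{ROOT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\title{Approximation Limits for Robust Scheduling with Uncertain Start-Time Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-stage robust single-machine problem of Rodr\'iguez-Ballesteros et al., in which $n$ activities are ordered first and receive their start times once the costs are known. We focus on continuous budgeted uncertainty, nonnegative costs and unit durations, where the nominal problem is an assignment problem. We give a $3n$-approximation algorithm and show that it is nearly best possible: a ratio of $n^{1-\varepsilon}$ is NP-hard, and the Exponential Time Hypothesis (ETH) excludes $o(n/\log n)$. If each cost can rise by at most $\theta$ times its nominal value, then ignoring the uncertainty gives ratio $1+\theta$, and every smaller constant is NP-hard. Under ETH, no exact method runs in time $2^{o(n\log n)}$ times a polynomial. Finally, we show that the strengthened compact formulation has worst-case integrality gap $\Theta(n^2)$. Without any complexity assumption, every polynomial-size linear relaxation whose constraints do not depend on the nominal costs has worst-case gap at least $n/\mathrm{polylog}\,n$.
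\end{abstract}

\section{Introduction}

In many planning tasks, the cost of an activity depends on when it is carried out, for instance through the price of energy. The sequence of activities must often be announced before prices are known, while the timing can still be adjusted afterwards. A good sequence should then be cheap, and it should leave room to move away from time slots that turn out to be expensive.

\citet{source} model this situation as a two-stage robust problem with budgeted uncertainty. For a fixed sequence, the timing problem is solvable in polynomial time (see \citealp{mohring}). They use this to derive a compact mixed-integer formulation for continuous budgets, which they strengthen by additional inequalities. In their experiments, robust sequences outperform nominal ones, and the strengthening improves the root bound. However, the nominal models are solved in seconds, while the robust models often remain unsolved after hours. Their hardness proof for the continuous case does not explain this difference. It encodes 3-partition in the durations, and so it applies equally when there is no uncertainty.

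In this work, we ask how far these methods can be improved. To isolate the effect of uncertainty, we let all durations be one. The nominal problem is then an assignment problem. Its robust version is polynomially solvable if the whole schedule is fixed in advance \citep{bs}. If nothing is fixed in advance, the worst case under a continuous budget is found by linear programming. We show that the intermediate model, in which only the order is fixed, is far harder than both extremes.

We are not aware of earlier hardness or approximation results for the continuous problem with unit durations. Two-stage problems with continuous budgeted cost uncertainty remain in NP under mild assumptions \citep{glw}. \citet{ghw} prove NP-hardness for two-stage selection and assignment, in a model where a part of the solution is bought in the first stage. Limits on all linear relaxations of a given size go back to \citet{yannakakis} and were extended to approximation by \citet{bfps} and \citet{kmr}, among others.

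Our contributions are as follows; all of them concern unit durations, nonnegative costs and a continuous budget. First, we determine the approximability up to a logarithmic factor. There is a $3n$-approximation algorithm, while ratio $n^{1-\varepsilon}$ is NP-hard and ratio $o(n/\log n)$ contradicts ETH. Second, for deviations of at most $\theta$ times the nominal costs, the best constant ratio is exactly $1+\theta$ unless $P=NP$, and the nominal sequence attains it. This result also holds for discrete budgets, and with the rules for horizon length and budget used in the experiments of \citet{source}. Third, under ETH, enumerating all orders is optimal up to a constant factor in the exponent. Finally, the root bound of the strengthened formulation can be too small by a factor of $\Theta(n^2)$. Our algorithm gives a bound within a factor of $3n$, and no polynomial number of variables and inequalities, chosen independently of the nominal costs, brings the factor below $n/\mathrm{polylog}\,n$.

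Section~\ref{sec:problem} describes the problem. Section~\ref{sec:hard} contains the hardness results, and Section~\ref{sec:alg} the algorithm. In Section~\ref{sec:lp}, we analyze the compact formulation, deferring one technical lemma to Appendix~\ref{app}. Section~\ref{sec:concl} concludes.

\section{Problem description}\label{sec:problem}

We recall the model of \citet{source} for unit durations. We write $[r]=\{1,\dots,r\}$, and logarithms are to base two.

\subsection{Nominal problem}

We are given a set $J$ of $n$ activities and a horizon $\cT=\{0,\dots,T-1\}$ with $T\ge n$. Starting activity $j$ in slot $t$ has a rational nominal cost $\uc_{jt}\ge0$, and all these numbers are listed in the input. A \emph{schedule} is an injective map $s\colon J\to\cT$. We denote the minimum of $\sum_j\uc_{j,s_j}$ over all schedules by $\NOM$.

\subsection{Robust setting}

We are also given rational deviations $\hat c_{jt}\ge0$ and a budget $\Gamma>0$. An \emph{attack} is a matrix $\delta\in[0,1]^{J\times\cT}$ with $\sum_{j,t}\delta_{jt}\le\Gamma$. For a linear order $\sigma$ of $J$, let $\cS(\sigma)$ be the set of schedules that process the activities in this order. For continuous budgeted uncertainty, we define
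\[
\val_C(\sigma)=\max_{\delta}\ \min_{s\in\cS(\sigma)}\ \sum_{j\in J}\big(\uc_{j,s_j}+\hat c_{j,s_j}\delta_{j,s_j}\big),
\qquad \OPT_C=\min_\sigma\val_C(\sigma).
\]
For discrete budgeted uncertainty, $\val_D$ and $\OPT_D$ are defined in the same way with binary attacks. Clearly $\NOM\le\OPT_D\le\OPT_C$.

As shown by \citet{source}, $\OPT_C$ is the optimal value of the following \emph{strengthened compact formulation}:
\begin{align}
\text{minimize}\quad&\sum_{j,t}\uc_{jt}x_{jt}+\Gamma\pi+\sum_{j,t}\eta_{jt}\label{f:obj}\\
\text{subject to}\quad&\sum_t x_{jt}=1&&\forall j,\\
&\sum_{\tau\ge t}x_{i\tau}+\sum_{\tau\le t}x_{j\tau}\le2-y_{ij}&&\forall i,j,t,\\
&\eta_{jt}\le\hat c_{jt}x_{jt}\le\pi+\eta_{jt}&&\forall j,t,\label{f:rob}\\
&\sum_j x_{jt}\le1&&\forall t,\label{f:cap}\\
&y_{ii}=0,\quad y_{ij}+y_{ji}=1&&\forall i,\ \forall j\ne i,\\
&y_{hi}+y_{ij}\le1+y_{hj}&&\forall h,i,j\text{ distinct},\\
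&x,\eta,\pi\ge0,\quad y\in\{0,1\}^{J\times J}.\label{f:last}
\end{align}
Here $y_{ij}=1$ means that $i$ precedes $j$. The strengthening consists of \eqref{f:cap} and the left inequality in \eqref{f:rob}. We write $\ROOT$ for the value of the linear relaxation with $0\le y\le1$.

A $\rho$-approximation algorithm returns, in polynomial time, an order whose value is at most $\rho$ times the optimum. Fixing $y$ shows that $\val_C(\sigma)$ can be computed by linear programming. Hence, hardness of estimating $\OPT_C$ implies hardness of finding a good order.

\section{Complexity for unit durations}\label{sec:hard}

We treat arbitrary deviations first, then deviations that are proportional to the nominal costs, and finally exact methods. ETH is the assumption that 3-SAT with $N$ variables cannot be solved in time $O(2^{\alpha N})$ for some $\alpha>0$.

\subsection{Arbitrary deviations}\label{sec:general}

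\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$ and a polynomial-time computable integer function with $1\le\Gamma(n)\le n$. Consider instances with unit durations, $T\le1.2n$, budget $\Gamma=\Gamma(n)$, $\uc_{jt}\in\{0,\Gamma\}$ and $\hat c_{jt}\in\{0,1\}$.
\begin{enumerate}
\item[(a)] It is NP-hard to approximate $\OPT_C$ within a factor of $n^{1-\varepsilon}$.
\item[(b)] For $\Gamma=1$, no polynomial-time algorithm approximates $\OPT_C$ within a factor of $o(n/\log n)$, unless ETH fails.
\end{enumerate}
\end{theorem}

The idea is that $k$ activities which share $2k$ slots can slide together into $k$ different positions. This divides the effect of any attack by $k$. If the order pins other activities between these slots, no sliding is possible. We force the first stage to destroy almost all of this flexibility in one of two parts of the horizon. An expander graph does so with only $O(k)$ additional activities. The use of expanders to keep reductions small goes back to \citet{py}.

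\begin{lemma}\label{lem:exp}
Fix $\zeta>0$. For every square number $\ell$, one can construct in time polynomial in $\ell$ a set $P\subseteq[\ell]^2$ of size $O(\ell)$ that meets $X\times Y$ for all $X,Y\subseteq[\ell]$ with $|X|,|Y|\ge\zeta\ell$.
\end{lemma}

\begin{proof}
The Margulis--Gabber--Galil graph on $\ell$ vertices is explicit and $8$-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ \citep[Theorem~8.2]{hlw}. Choose $h$ with $(5\sqrt2/8)^h<\zeta$, and let $P$ contain the pairs joined by a walk of length $h$. Then $|P|\le8^h\ell$. By the expander mixing lemma, the number of such walks from $X$ to $Y$ is at least $8^h|X||Y|/\ell-(5\sqrt2)^h\sqrt{|X||Y|}>0$.
\end{proof}

\paragraph{Construction.}
Let $G=(V,E)$ be a simple graph whose vertices are partitioned into classes $V_1,\dots,V_m$ of size at most $q$. An \emph{independent transversal} is an independent set with exactly one vertex from each class. Let $A\subseteq V$ be a set that meets every class; until Section~\ref{sec:lp}, we take $A=V$. Let $k\ge2$ be an integer and let $\mu\in(0,1)$. We treat $q$ and $\mu$ as constants. Let $\ell$ be the power of four with $2k\le\ell<8k$, and take $P$ from Lemma~\ref{lem:exp} with $\zeta=\mu/(16q)$.

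The horizon contains one \emph{block} for each $v\in V$. From left to right, it consists of
\[
\text{work slot }(v,1),\ \text{gap }(v,1),\ \dots,\ \text{work slot }(v,\ell),\ \text{gap }(v,\ell),\ \text{end slot},
\]
where a gap is a possibly empty sequence of slots. There are four types of activities, each with a set of \emph{allowed} slots.
\begin{itemize}
\item Each class $V_i$ has $k$ \emph{flexible} activities. They are allowed in all work slots of the blocks $v\in V_i\cap A$.
\item Each block has a \emph{separator}, which is allowed only in its end slot.
\item For each edge, written as $(v,w)$ in an arbitrary orientation, and each $(a,b)\in P$, there is a \emph{divider}. We create one new slot in gap $(v,a)$ and one in gap $(w,b)$. The divider is allowed only in these two slots.
\item Each \emph{filler} is allowed only in a new slot of its own, placed after the last block.
\end{itemize}
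Without fillers, the horizon has length $T_0=O((|V|+|E|)k)$. Adding $5T_0$ fillers gives
\begin{equation}\label{eq:size}
T\le1.2n\qquad\text{and}\qquad k\le n=O\big((|V|+|E|)k\big).
\end{equation}
Further fillers preserve the first inequality.

A schedule is \emph{admissible} if it uses only allowed slots. Such schedules exist, because $\ell\ge k$. If $\cS(\sigma)$ contains an admissible schedule, we call an activity \emph{rigid} for $\sigma$ if it has the same slot in all admissible schedules of $\cS(\sigma)$.

\begin{lemma}\label{lem:gadget}
\begin{enumerate}
\item[(i)] Let $\{v_1,\dots,v_m\}$ be an independent transversal with $v_i\in V_i$. Then there are an order $\sigma$ and schedules $s^1,\dots,s^k\in\cS(\sigma)$ that place each flexible activity of class $V_i$ in $k$ different work slots of block $v_i$, and all other activities in allowed slots.
\item[(ii)] Suppose that every independent subset of $A$ misses at least $r$ classes. Then every order with an admissible schedule has at least $(1-\mu)rk$ rigid flexible activities.
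\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every edge has an endpoint outside the transversal. In all $k$ schedules, we put the dividers of this edge into the block of this endpoint. In $s^h$, the $p$-th flexible activity of $V_i$ uses work slot $(v_i,p+h-1)$, which exists as $\ell\ge2k$. Block $v_i$ contains no divider, so the $k$ schedules induce the same order.

(ii) Fix $\sigma$ and an admissible $s\in\cS(\sigma)$. Separators and fillers are rigid. The block of any other activity is determined by the number of separators that precede it in $\sigma$, so it is the same in all admissible schedules of $\cS(\sigma)$. A divider has at most one allowed slot per block. Hence all dividers are rigid.

Call a gap \emph{free} if $s$ places no divider in it, and call a vertex \emph{loose} if its block has at least $\zeta\ell$ free gaps. If both endpoints of an edge $(v,w)$ were loose, Lemma~\ref{lem:exp} would give $(a,b)\in P$ such that the gaps $(v,a)$ and $(w,b)$ are both free. This is impossible, since the corresponding divider lies in one of them. Thus the loose vertices are independent, and at least $r$ classes contain no loose vertex of $A$.

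Consider a flexible activity that $s$ places in work slot $(v,a)$. If gap $(v,a)$ is not free, the activity cannot move to a later work slot. If $a=1$ or gap $(v,a-1)$ is not free, it cannot move to an earlier one. So a flexible activity that is not rigid sits next to a free gap. In each of the $r$ classes, this applies to at most $2\zeta\ell q\le\mu k$ activities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a 3-SAT formula with $m$ clauses. Its \emph{clause graph} has a vertex for each literal occurrence, a class for each clause, and edges between complementary literals. It has an independent transversal if and only if the formula is satisfiable. We apply the construction with $q=3$ and $\mu=1/2$. The nominal cost is $0$ in allowed slots and $\Gamma$ elsewhere. The deviation is $1$ for flexible activities and $0$ for all others.

Suppose that the formula is satisfiable. The schedules of Lemma~\ref{lem:gadget}(i) have nominal cost zero, and each pair $(j,t)$ with $\hat c_{jt}=1$ is used by at most one of them. Under any attack, their costs therefore sum to at most $\Gamma$. Hence $\OPT_C\le\Gamma/k$.

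Suppose that the formula is unsatisfiable, and fix any order. Schedules that are not admissible cost at least $\Gamma$. If the order has an admissible schedule, Lemma~\ref{lem:gadget}(ii) with $r=1$ gives at least $k/2$ rigid flexible activities. The adversary attacks $\min\{\Gamma,\lceil k/2\rceil\}$ of them in their slots. Hence $\OPT_C\ge\OPT_D\ge\min\{\Gamma,k/2\}$.

(a) The two bounds differ by a factor of $\min\{k,k^2/(2\Gamma)\}\ge k^2/(2n)$. By \eqref{eq:size}, we have $n=O(m^2k)$, so this factor is $\Omega(n/m^4)$. We choose $k=m^{\lceil5/\varepsilon\rceil}$. Then $n^\varepsilon\ge m^5$, and the factor exceeds $n^{1-\varepsilon}$ for large $m$.

(b) By the sparsification lemma \citep{ipz}, ETH gives an $\alpha_0>0$ such that 3-SAT cannot be solved in time $O(2^{\alpha_0m})$. After the usual replacement of each variable by a cycle of implications, and for a smaller $\alpha_0$, this also holds if each variable occurs at most three times. Then $|E|=O(m)$, so $n\le C'mk$ for a constant $C'$.

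Suppose that there is a polynomial-time algorithm with ratio $o(n/\log n)$. Let $b$ be such that building the instance and running the algorithm takes time $O(n^b)$. We choose a rational $0<\alpha<\alpha_0/b$ and $k=2^{\lceil\alpha m\rceil}$. For $\Gamma=1$, the two bounds are $1/k$ and $1$. Since $\log n\ge\alpha m$, their ratio satisfies
\[
k\ \ge\ \frac{n}{C'm}\ \ge\ \frac{\alpha}{C'}\cdot\frac{n}{\log n}.
\]
For large $m$, the algorithm thus decides satisfiability in time $O((mk)^b)=O(2^{\alpha_0m})$, a contradiction.
\end{proof}

For $\Gamma=1$ and $k=2$, a binary attack affects at most one of the two schedules in the satisfiable case. The same proof therefore gives the following.

\begin{corollary}
It is NP-hard to decide whether $\OPT_D=0$, even for unit durations, $\Gamma=1$, and costs and deviations in $\{0,1\}$.
\end{corollary}

\subsection{Bounded relative deviations}

Deviations are often specified as a percentage of the nominal costs. If $\hat c\le\theta\uc$, an optimal nominal schedule costs at most $(1+\theta)\NOM$ in every scenario. Its order is hence a $(1+\theta)$-approximation for both types of budget. This is the baseline called $LB$ by \citet{source}. We show that its guarantee cannot be improved.

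\begin{theorem}\label{thm:theta}
Fix rational numbers $\theta>0$, $u\in(0,1]$ and $\varepsilon>0$. For instances with unit durations, $T\le1.2n$, $\Gamma=\lceil un\rceil$, $\hat c=\theta\uc$ and $\NOM>0$, it is NP-hard to distinguish between
\[
\OPT_C\le(1+\varepsilon)\NOM\qquad\text{and}\qquad\OPT_D\ge(1+\theta-\varepsilon)\NOM.
\]
\end{theorem}

\begin{proof}
Choose $\mu\in(0,1)$ with $\theta(1-\mu)^2\ge\theta-\varepsilon$. By the PCP theorem \citep{almss}, there is a constant $\kappa<1$ such that it is NP-hard to distinguish satisfiable 3-SAT formulas from those in which every assignment satisfies at most a fraction $\kappa$ of the clauses. In the second case, every independent set of the clause graph meets at most a fraction $\kappa$ of the classes.

We amplify this gap by a standard product (cf.\ \citealp{fglss}). Choose $h$ with $\kappa^h\le\mu$. The vertices of $G$ are the $h$-tuples of vertices of the clause graph, and its $m$ classes are the products of $h$ classes. Two tuples are adjacent if they are adjacent in some coordinate. In the first case, $G$ has an independent transversal. In the second case, every independent set of $G$ meets at most $\mu m$ classes, because each of its $h$ projections is independent.

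We apply the construction with $q=3^h$. Let $F=mk$ be the number of flexible activities. We add $\lceil F/u\rceil$ more fillers, so that $F\le\Gamma\le n$. We still have $n\le C'(|V|+|E|)k$ for a constant $C'$, and we choose $k=2+\lceil\theta C'(|V|+|E|)/\varepsilon\rceil$. In allowed slots, the nominal cost is $1$ for flexible activities and $0$ for all others. In all other slots it is $(1+\theta)F$. We set $\hat c=\theta\uc$. Every admissible schedule has nominal cost $F$, so $\NOM=F$.

In the first case, averaging over the schedules of Lemma~\ref{lem:gadget}(i) gives
\[
\OPT_C\le F+\theta\Gamma/k\le F+\theta C'(|V|+|E|)\le F+\varepsilon k\le(1+\varepsilon)F.
\]
In the second case, every order with an admissible schedule has at least $(1-\mu)^2F$ rigid flexible activities by Lemma~\ref{lem:gadget}(ii). As $\Gamma\ge F$, the adversary can attack all of them. Each admissible schedule then costs at least $F+\theta(1-\mu)^2F\ge(1+\theta-\varepsilon)F$. Any other schedule costs at least $(1+\theta)F$.
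\end{proof}

\begin{corollary}
Fix a rational $\theta>0$. For unit durations and $\hat c\le\theta\uc$, the best constant approximation ratio is $1+\theta$ for both continuous and discrete budgets, unless $P=NP$.
\end{corollary}

\begin{proof}
Suppose that an algorithm has ratio $\rho<1+\theta$, and choose $\varepsilon$ with $\rho(1+\varepsilon)<1+\theta-\varepsilon$. In the first case of the previous proof, the algorithm must return an order with an admissible schedule and fewer than $(1-\mu)^2F$ rigid flexible activities. In the second case, no such order exists. This property can be tested in polynomial time by comparing the earliest and the latest admissible schedule of the order, both of which are found greedily.
\end{proof}

\subsection{Exact solution methods}

The value $\OPT_C$ can be found by solving one linear program for each of the $n!=2^{O(n\log n)}$ orders. In the worst case, this is essentially optimal.

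\begin{theorem}\label{thm:exact}
Unless ETH fails, $\OPT_C$ cannot be computed in time $2^{o(n\log n)}T^{O(1)}$, even for unit durations, $\Gamma=1$, and costs and deviations in $\{0,1\}$.
\end{theorem}

\begin{proof}
In the permutation clique problem, we are given $r$ and a list of $K\le r^4$ \emph{conflicts} $(i,a,i',a')\in[r]^4$ with $i<i'$ and $a\ne a'$. We seek a permutation $\varphi$ of $[r]$ such that no conflict has both $\varphi(i)=a$ and $\varphi(i')=a'$. Under ETH, this cannot be decided in time $2^{o(r\log r)}$ \citep[Corollary~2.6]{lms}. We may assume $K\ge2$.

Let $J=[r]\cup\{j^-,j^+\}$. For each conflict, the horizon has a block of slots numbered $0,\dots,r+2$. In each block, $j^-$ is allowed in slot $0$, $j^+$ in slot $r+2$, and the other activities in slots $1,\dots,r+1$. There are two exceptions in the block of $(i,a,i',a')$: activity $a$ is not allowed in slot $i$, and $a'$ is not allowed in slot $i'+1$. The nominal cost is $0$ in allowed slots and $1$ elsewhere. The deviation is $1$ for $j^-$ and $j^+$ and $0$ otherwise. We claim that $\varphi$ exists if and only if $\OPT_C\le1/K$.

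Given $\varphi$, the order $j^-,\varphi(1),\dots,\varphi(r),j^+$ has an admissible schedule inside every block. Indeed, if $\varphi(i)\ne a$, we leave slot $i'+1$ idle. Otherwise $\varphi(i')\ne a'$, and we leave slot $i$ idle. Averaging over these $K$ schedules gives $\OPT_C\le1/K$.

Conversely, let $\val_C(\sigma)\le1/K$. Any $K-1$ pairs in $\{j^-,j^+\}\times\cT$ are avoided by some admissible schedule of $\cS(\sigma)$, since otherwise spreading the budget evenly over them forces cost at least $1/(K-1)$. Avoiding all allowed slots of $j^-$ but the first shows that $j^-$ is first in $\sigma$. Likewise, $j^+$ is last. Let $\varphi$ be the order of the other activities.

Fix a block. We avoid the allowed slots of $j^-$ in all earlier blocks and those of $j^+$ in all later blocks. The resulting admissible schedule lies inside the fixed block, so each $\varphi(p)$ is in slot $p$ or $p+1$. If $\varphi(i)=a$, then $\varphi(i)$ is in slot $i+1$. This pushes $\varphi(i')$ to slot $i'+1$, and so $\varphi(i')\ne a'$.
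\end{proof}

\section{Approximation algorithm for continuous budgeted uncertainty}\label{sec:alg}

We now show that Theorem~\ref{thm:hard} is nearly tight.

\begin{theorem}\label{thm:alg}
For unit durations, one can compute in polynomial time an order $\sigma$ and a number $\lambda$ with $\lambda\le\OPT_C\le\val_C(\sigma)\le3n\lambda$.
\end{theorem}

The algorithm gives each activity a private \emph{interval}, that is, a nonempty set of consecutive slots, in which it can react to the attack. The next lemma finds such intervals or an obstruction. It combines Hall's matching condition with the moving-knife procedure of \citet{ds}.

\begin{lemma}\label{lem:hall}
Suppose that, for each activity, some intervals are declared \emph{safe}. In polynomial time, one can find one of the following:
\begin{enumerate}
\item[(a)] pairwise disjoint intervals $W_j$, $j\in J$, such that $W_j$ is safe for $j$;
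\item[(b)] sets $J'\subseteq J$ and $N\subseteq\cT$ with $|N|=|J'|-1$, and a partition of $\cT\setminus N$ into at most $2n-1$ intervals, none of which is safe for any activity of $J'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the bipartite graph that joins $j$ to $t$ if $\{t\}$ is safe for $j$. Let $H$ be the set of slots covered by some maximum matching. We maintain a set $K\subseteq J$ into which $H$ can be matched, starting with $K=J$. An activity $j\in K$ is \emph{spare} if $H$ can be matched into $K\setminus\{j\}$.

In each round, we consider the pairs $(j,W)$ in which $j$ is spare, and $W$ is safe for $j$, disjoint from $H$, and to the right of all intervals assigned so far. We choose a pair whose interval ends first, set $W_j=W$, and delete $j$ from $K$. We stop when there is no such pair. If $|K|=|H|$ at this point, a matching of $H$ into $K$ supplies the remaining intervals for (a).

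Otherwise, fix a matching of $H$ into $K$ and an unmatched $j_0\in K$. Let $J'\subseteq K$ consist of $j_0$ and all activities reachable from it by alternating paths, and let $N$ be the set of neighbors of $J'$. The matching is maximum, so it pairs $N$ with $J'\setminus\{j_0\}$. Thus $N\subseteq H$ and $|N|=|J'|-1$. Switching the matching along an alternating path shows that each $j\in J'$ is spare at the end. As $K$ only shrinks, $j$ was spare in every round.

Let $B$ consist of $H$ and the right endpoints of the assigned intervals. Then $|B|=|H|+n-|K|\le n-1$. Suppose that an interval $W$ is disjoint from $B$ and safe for some $j\in J'$. If $W$ lies to the right of all these endpoints, the procedure would not have stopped. Otherwise, consider the first round whose endpoint lies to the right of $W$. The pair $(j,W)$ was available in this round and ends earlier, again a contradiction.

Hence none of the at most $n$ maximal intervals of $\cT\setminus B$ is safe for an activity of $J'$. By the definition of $N$, the same holds for the at most $n-1$ single slots of $B\setminus N$. Together, they form the partition in (b).
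\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For an activity $j$, an interval $W$ and $\beta\ge0$, let
\[
f_{jW}(\beta)=\max\Big\{\min_{t\in W}\,(\uc_{jt}+\hat c_{jt}\delta_t)\ :\ \delta\in[0,1]^W,\ \sum_{t\in W}\delta_t\le\beta\Big\}.
\]
This value can be computed by linear programming. Set $\gamma=\Gamma/(2n-1)$. The function $f_{jW}$ is nondecreasing. For $\beta\ge\gamma$, scaling $\delta$ by $\gamma/\beta$ and using $\uc\ge0$ gives $f_{jW}(\gamma)\ge(\gamma/\beta)f_{jW}(\beta)$. Therefore,
\begin{equation}\label{eq:scale}
f_{jW}(\beta)\le(1+\beta/\gamma)\,f_{jW}(\gamma)\qquad\text{for all }\beta\ge0.
\end{equation}

We try each of the at most $nT^2$ numbers $f_{jW}(\gamma)$ as a threshold. For each threshold, we apply Lemma~\ref{lem:hall}, declaring $W$ safe for $j$ if $f_{jW}(\gamma)$ does not exceed it. For the largest threshold, all intervals are safe, and we obtain (a). Let $\lambda$ be the smallest threshold that yields (a), and let $\sigma$ be the left-to-right order of the resulting intervals $W_j$.

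Given an attack, let $\beta_j=\sum_t\delta_{jt}$, and start each $j$ in a cheapest slot of $W_j$. By \eqref{eq:scale}, the cost is at most $\sum_j(1+\beta_j/\gamma)\lambda\le(3n-1)\lambda$. Thus $\val_C(\sigma)\le3n\lambda$.

For the lower bound, declare $W$ safe for $j$ only if $f_{jW}(\gamma)<\lambda$. Either this is the setting of the preceding threshold, or no interval is safe. In both cases, we obtain (b). So there are $J'$, $N$ and a partition of $\cT\setminus N$ into at most $2n-1$ intervals with
\begin{equation}\label{eq:cert}
f_{jW}(\gamma)\ge\lambda\qquad\text{for every }j\in J'\text{ and every part }W.
\end{equation}
Take any order, and list $J'$ as $j_1,\dots,j_d$ according to it. Write $N=\{t_1<\dots<t_{d-1}\}$, $t_0=-1$ and $t_d=T$. Each part $W$ lies strictly between $t_{i-1}$ and $t_i$ for one index $i$. The adversary spends at most $\gamma$ to raise the cost of $j_i$ to at least $\lambda$ throughout $W$. In total, this uses at most $\Gamma$.

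Let $s$ be a schedule that follows the order, and let $i$ be the smallest index with $s_{j_i}<t_i$. It exists because $t_d=T$. We also have $s_{j_i}>t_{i-1}$: this is clear for $i=1$, and otherwise $s_{j_i}>s_{j_{i-1}}\ge t_{i-1}$. Hence $j_i$ pays at least $\lambda$, which proves $\OPT_C\ge\lambda$.
\end{proof}

\section{Strengthening the compact formulation: root bound and limits}\label{sec:lp}

We first determine the worst-case quality of the root bound. We then consider arbitrary additional variables and inequalities.

\subsection{The root bound}

\begin{theorem}\label{thm:root}
For unit durations, $\OPT_C\le3n^2\cdot\ROOT$. For every $n$, there is an instance with unit durations, $\OPT_C=1$ and $\ROOT\le4/n^2$.
\end{theorem}

\begin{proof}
Take $J'$, $N$ and the partition from \eqref{eq:cert}. For each $j\in J'$ and each part $W$, use a maximizer for $f_{jW}(\gamma)$, divided by $n$. This defines an attack $\delta$ with $\uc_{jt}+\hat c_{jt}\delta_{jt}\ge\lambda/n$ on $J'\times(\cT\setminus N)$. For any solution of the relaxation, \eqref{f:rob} gives
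\[
\Gamma\pi+\sum_{j,t}\eta_{jt}\ \ge\ \sum_{j,t}\delta_{jt}(\pi+\eta_{jt})\ \ge\ \sum_{j,t}\delta_{jt}\hat c_{jt}x_{jt}.
\]
By \eqref{f:cap}, the sum of $x$ over $J'\times(\cT\setminus N)$ is at least $|J'|-|N|=1$. Hence $\ROOT\ge\lambda/n\ge\OPT_C/(3n^2)$.

For the example, let $T=n$, $\Gamma=1$ and $\uc=0$. Choose a set $J_0$ of $a=\lceil(n+1)/2\rceil$ activities and a set $\cT_0$ of $b=n+1-a$ slots. Let $\hat c$ be $1$ on $J_0\times\cT_0$ and $0$ elsewhere. Each order has only one schedule, and this schedule uses a pair of $J_0\times\cT_0$ because $a+b>n$. Thus $\OPT_C=1$.

There are exactly $a-1$ slots outside $\cT_0$, so some schedules use only one such pair. Let $(x,y)$ be the average of the incidence vectors of all these schedules and their orders. By symmetry, $x_{jt}=1/(ab)$ on $J_0\times\cT_0$. With $\eta=0$ and $\pi=1/(ab)$, we obtain a solution of the relaxation with value $1/(ab)\le4/n^2$.
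\end{proof}

The point $(x,y)$ in this example is a convex combination of schedules and their orders. Valid inequalities in $x$ and $y$ alone therefore cannot remove the quadratic gap.

\subsection{Arbitrary linear strengthenings}

Fix $J$, $\cT$, $\hat c$ and $\Gamma$. A \emph{linear relaxation of size $R$} is a system of at most $R$ linear inequalities and any number of linear equations, in the variables $(x,y,\pi,\eta)$ and any auxiliary variables, such that every feasible solution of \eqref{f:obj}--\eqref{f:last} extends to a solution of the system. The system may depend on $\hat c$ and $\Gamma$ in any way, and it need not be efficiently constructible. As in the compact formulation, the nominal costs appear only in the objective. The \emph{bound} for $\uc$ is the infimum of \eqref{f:obj} over the system.

\begin{theorem}\label{thm:lp}
There is a constant $C$ with the following property. Let $n$ be sufficiently large, and let $R\ge n$ satisfy $(\log R)^C\le n$. Then there are $T\le1.2n$ and $\hat c\in\{0,1\}^{J\times\cT}$ such that, for unit durations and $\Gamma=1$, every linear relaxation of size $R$ has a bound of at most $(\log R)^C/n$ for some $\uc\in\{0,1\}^{J\times\cT}$ with $\OPT_C\ge1$.
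\end{theorem}

We combine the construction of Section~\ref{sec:general} with a lower bound on nonnegative factorizations. For $Z\in\{\pm1\}^{\nu\times L}$ and $p\in[L]^\nu$, we write $Z_p=(Z_{1,p_1},\dots,Z_{\nu,p_\nu})$.

\begin{lemma}\label{lem:lift}
There is a constant $C_0$ such that, for every sufficiently large $\nu$, some unsatisfiable system of at most $C_0\nu$ equations $z_hz_iz_j=\pm1$ over $z\in\{\pm1\}^\nu$ has the following property. Let $g(z)$ be the number of violated equations, let $L=\nu^8$, and let $\kappa>0$. If
\[
g(Z_p)-\kappa=\sum_{i=1}^{R'}a_i(p)\,b_i(Z)\qquad\text{for all }p\text{ and }Z,
\]
with nonnegative functions $a_i,b_i$, then $\kappa\le3C_0\nu R'2^{-\nu}$.
\end{lemma}

We do not claim this lemma as new. It is a variant of the lifting theorem of \citet{kmr}, and \citet[Section~3.5]{part} proves a closely related bound with this gadget for exponentially small $\kappa$. Appendix~\ref{app} contains a proof of the form that we need.

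\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Take the equations of Lemma~\ref{lem:lift} for $\nu=\lceil5\log R\rceil$. For each equation, on variables $z_h,z_i,z_j$, and each $(a,a',a'')\in[L]^3$, the graph $G$ has a class of eight vertices. They represent the possible values of $(Z_{ha},Z_{ia'},Z_{ja''})$. Two vertices are adjacent if they give different values to a common entry of $Z$. Each matrix $Z$ then defines an independent transversal, and each independent transversal arises in this way.

We apply the construction with $q=8$ and $\mu=1/2$. We have $|V|+|E|=\nu^{O(1)}$. By \eqref{eq:size}, for a suitable constant $C$ we can choose $k\ge2n/(\log R)^C$ and add fillers to obtain exactly $n$ activities. The deviation is $1$ for flexible activities and $0$ for all others. The activities, slots and deviations do not depend on the set $A$.

Each $p\in[L]^\nu$ selects one class per equation, namely the one with $(a,a',a'')=(p_h,p_i,p_j)$. We obtain $A_p$ from $V$ by deleting, in each selected class, the vertices that violate its equation. Let $\uc^{\,p}$ be $0$ in the slots allowed for $A=A_p$ and $1$ elsewhere. The equations are unsatisfiable, so $A_p$ contains no independent transversal. As in the proof of Theorem~\ref{thm:hard}, Lemma~\ref{lem:gadget}(ii) gives $\OPT_C\ge1$ for every $\uc^{\,p}$.

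For each $Z$, apply Lemma~\ref{lem:gadget}(i) to its transversal. Let $y$ encode the order, let $x$ be the average of the $k$ schedules, and set $\pi=1/k$ and $\eta=0$. This point is feasible for \eqref{f:obj}--\eqref{f:last} and does not depend on $p$. Exactly $g(Z_p)$ vertices of the transversal lie outside $A_p$, so its objective value for $\uc^{\,p}$ is $k\,g(Z_p)+1/k$. We fix an extension of this point to a solution of the relaxation, and let $b_i(Z)\ge0$ be its slack in the $i$-th inequality.

Suppose that the bound is at least $2/k$ for every $\uc^{\,p}$. By linear programming duality, there are multipliers $a_0(p),\dots,a_R(p)\ge0$ with
\[
k\,g(Z_p)+\frac1k-\frac2k=a_0(p)+\sum_{i=1}^Ra_i(p)\,b_i(Z)\qquad\text{for all }p\text{ and }Z.
\]
We divide by $k$ and apply Lemma~\ref{lem:lift} with $\kappa=1/k^2$. Since $k\le n\le R$, we obtain $R^{-2}\le3C_0\nu(R+1)R^{-5}$, which is false for large $R$. Hence some $\uc^{\,p}$ has a bound below $2/k\le(\log R)^C/n$.
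\end{proof}

In particular, relaxations of polynomial size have worst-case gap $\Omega(n/(\log n)^C)$, and a gap below $n^{1-\varepsilon}$ requires size $2^{n^{\Omega(\varepsilon)}}$.

\section{Conclusions}\label{sec:concl}

We have shown that fixing the order before the costs are known makes the scheduling problem hard even when its nominal version is easy. For unit durations, nonnegative costs and a continuous budget, the ratio $3n$ is achievable, and under ETH it is optimal up to a logarithmic factor. For relative deviations of at most $\theta$, the nominal order already has the best constant ratio, unless $P=NP$. The root bound of the strengthened formulation has a quadratic gap. A combinatorial bound reduces this to a linear gap, and cost-independent linear relaxations of polynomial size can gain at most a further polylogarithmic factor.

These are worst-case statements, and they are consistent with the improvements that \citet{source} observe on random instances. Several questions remain. One is to close the gap between $n/\log n$ and $3n$. Another is whether a linear relaxation of polynomial size attains a gap of $O(n)$. Finally, our instances use costs that differ strongly between activities, so better guarantees may be possible when all activities follow a common tariff.

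\appendix
\section{Proof of Lemma~\ref{lem:lift}}\label{app}

We follow the approach of \citet{kmr}, with the partition into blockwise-dense sets of \citet{glmwz} and \citet{gpw}. Let $\chi_S(z)=\prod_{i\in S}z_i$. We use two known results.
\begin{itemize}
\item There are constants $\alpha,C_0>0$ such that, for all large $\nu$ and $d=\lfloor\alpha\nu\rfloor$, some unsatisfiable system of at most $C_0\nu$ equations $z_hz_iz_j=\pm1$, each on three distinct variables, has a linear functional $\pE$ on the functions of degree at most $2d$ with the following properties: $\pE[1]=1$, $\pE[g]=0$, and $\pE[f]\ge0$ for every nonnegative $f$ that depends on at most $2d$ variables \citep{grigoriev,schoenebeck}.
\item A polynomial $Q$ of degree at most $s$ in independent uniform signs satisfies $\|Q\|_r\le(r-1)^{s/2}\|Q\|_2$ for $r\ge2$ \citep[Theorem~9.21]{odonnell}.
\end{itemize}
We extend the functional by $\pE[\chi_S]=0$ for $|S|>2d$. Since $1\pm\chi_S\ge0$, we have $|\pE[\chi_S]|\le1$ for all $S$. The function $\Psi=\sum_S\pE[\chi_S]\chi_S$ thus satisfies $|\Psi|\le2^\nu$ and $\E_z[\Psi f]=\pE[f]$ for all $f$. We claim that, for uniform $p$ and $Z$ and all sets $X\subseteq[L]^\nu$ and $Y\subseteq\{\pm1\}^{\nu\times L}$,
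\begin{equation}\label{eq:rect}
\E\big[\mathbf 1_X(p)\,\mathbf 1_Y(Z)\,\Psi(Z_p)\big]\ge-3\cdot2^{-\nu}.
\end{equation}

This implies the lemma. Each term $a_i(p)b_i(Z)$ is at most $C_0\nu$, so it equals $C_0\nu$ times a product of two $[0,1]$-valued functions. Such a product is an average of functions $\mathbf 1_X(p)\mathbf 1_Y(Z)$. As $Z_p$ is uniform, we get
\[
-\kappa=\E\big[\Psi(Z_p)(g(Z_p)-\kappa)\big]\ge-3C_0\nu R'2^{-\nu}.
\]

To prove \eqref{eq:rect}, we first partition $X$. While the remaining set has density at least $2^{-2\nu}$, we choose an inclusion-maximal $I\subseteq[\nu]$ such that some value $p_I=a$ is taken by a fraction of at least $L^{-|I|/2}$ of this set. The empty set always qualifies. We split off the part $X'$ with $p_I=a$. By maximality, for $S$ disjoint from $I$, each value of $p_S$ has probability at most $L^{-|S|/2}$ in $X'$. The density of $X'$ lies between $2^{-2\nu}L^{-|I|/2}$ and $L^{-|I|}$, so $|I|\le4\nu/\log L\le d$ for large $\nu$.

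For each part $X'$, we split $Y$ into at most $2^\nu$ sets according to the entries $Z_{i,a_i}$, $i\in I$. We discard those of density below $2^{-3\nu}$, and we also discard the remainder of $X$. The discarded pairs $(p,Z)$ have measure at most $2\cdot2^{-2\nu}$, so they contribute at least $-2\cdot2^{-\nu}$ to \eqref{eq:rect}. It remains to show that $\Psi(Z_p)$ has average at least $-2^{-\nu}$ on each surviving product $X'\times Y'$.

For $S\subseteq[\nu]\setminus I$ with $|S|=s$, let $\rho_S$ be the average of $\chi_S(Z_p)$ on $X'\times Y'$. This is the average over $Y'$ of the polynomial $Q(Z)=\E_{p\in X'}[\chi_S(Z_p)]$. It has degree $s$, and its coefficients are the probabilities of the values of $p_S$. Hence $\|Q\|_2^2\le L^{-s/2}$. As $Y'$ has density at least $2^{-3\nu}$, H\"older's inequality gives
\[
|\rho_S|\le2\|Q\|_{3\nu}\le2(3\nu)^{s/2}L^{-s/4},
\qquad\text{and so}\qquad
\sum_{|S|=s}|\rho_S|\le2(3/\nu)^{s/2}.
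\]
For large $\nu$, it follows that $\sum_{S\ne\emptyset}|\rho_S|\le1$ and $\sum_{|S|>d}|\rho_S|\le2^{-2\nu}$.

On $X'\times Y'$, each coordinate $i\in I$ of $Z_p$ has a fixed value $\xi_i$. Let $e(z)=\prod_{i\in I}(1+\xi_iz_i)$. With respect to the uniform distribution, $Z_p$ has density $e\sum_S\rho_S\chi_S$, where $\rho_\emptyset=1$. For $|S|\le d$, the functions $e(1\pm\chi_S)$ are nonnegative and depend on at most $2d$ variables, so $|\pE[e\chi_S]|\le\pE[e]$. For every $S$, expanding $e$ gives $|\pE[e\chi_S]|\le2^\nu$. The average of $\Psi(Z_p)$ on $X'\times Y'$ is therefore
\[
\sum_S\rho_S\,\pE[e\chi_S]\ \ge\ \pE[e]\Big(1-\sum_{1\le|S|\le d}|\rho_S|\Big)-2^\nu\cdot2^{-2\nu}\ \ge\ -2^{-\nu}.
\]
This proves \eqref{eq:rect} and the lemma.\qed

\end{document}
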